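# A Least-Squares Proof of the Zero Duality Gap Theorem for Convex-Like Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeyakumar and Wolkowicz showed that a regular convex-like program, with any number of inequality constraints, has no Lagrangian duality gap. We give a short, self-contained proof of their theorem under its original hypotheses. A finite sum of squared violations is minimized, and the limiting violations, divided by the one belonging to the objective, are the multipliers. The only result quoted is the Bolzano–Weierstrass theorem. The same argument gives the dual value of any consistent convex-like program, regular or not.

**Key Words.** Zero duality gaps, convex-like programs, infinite programming, least squares, Lagrange multipliers.

## 1. Introduction

Let $C$ be a nonempty set, let $I$ be an index set of any cardinality with $0\notin I$, and put $\tilde I:=I\cup\{0\}$. Given functions $f_i:C\to\mathbf R$, $i\in\tilde I$, consider the program

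$$\text{(P)}\qquad \mu:=\inf\{f_0(x): x\in C,\ f_i(x)\le 0,\ i\in I\}.$$

Write $\Lambda$ for the cone of nonnegative, finitely supported families $\lambda=(\lambda_i)_{i\in I}$, and set

$$L(x,\lambda):=f_0(x)+\sum_{i\in I}\lambda_i f_i(x),\qquad \phi(\lambda):=\inf_{x\in C}L(x,\lambda).$$

The dual program is

$$\text{(D)}\qquad \nu:=\sup_{\lambda\in\Lambda}\phi(\lambda).$$

Since $L(x,\lambda)\le f_0(x)$ for feasible $x$ and $\lambda\in\Lambda$, we always have $\nu\le\mu$. The main result of Jeyakumar and Wolkowicz (Theorem 2.1, Ref. 1) is that $\nu=\mu$ when (P) is convex-like and regular. Both terms are defined in Section 2.

Their proof shows that a certain subset of $\mathbf R^I\times\mathbf R$ has convex closure, separates a point from that closure, and then determines the signs of the separating functional. A second route identifies $\nu$ with the biconjugate of the value function at the origin (Ref. 2). Goberna and Volle (Ref. 3) give a concise version of this route for convex infinite programs, and Frenk and Kassay (Ref. 4) use biconjugates for finite-dimensional convex-like problems. Both routes rest on a separation theorem.

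The purpose of this paper is to obtain the multipliers directly from the functions $f_i$, by one minimization. The devices involved have a long history. Deriving a linear inequality from a point of least norm is the classical proof of Euclidean separation (Ref. 5), and Step 2 below is an adaptation of it. Nikaidô's proof of the minimax theorem (Ref. 6), as presented by Calder (Ref. 7), minimizes an integral of squared positive parts, assuming compactness, convexity, and continuity. Morrison (Ref. 8) treats the excess of the objective over a target value as one more least-squares residual. Residuals serve as multipliers in McShane's proof of the multiplier rule (Ref. 9) and in least-norm treatments of linear theorems of the alternative (Ref. 10). The midpoint condition and its dyadic iteration are familiar from König's minimax theorem (Ref. 11; see also Ref. 12).

Our contribution is to combine these devices into a complete proof of the theorem of Ref. 1, with no structure on $C$ and no convex set to construct. We know of no earlier proof of the theorem in this form.

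Section 2 contains the proof and compares it with the other routes. Section 3 evaluates the dual functional at the multipliers obtained and gives a formula for $\nu$ for consistent convex-like programs.

## 2. Convex-Like Programs

The definitions are those of Ref. 1. Program (P) is *convex-like* if, for every $x,y\in C$, some $w\in C$ satisfies

$$f_i(w)\le \tfrac12 f_i(x)+\tfrac12 f_i(y),\qquad i\in\tilde I. \tag{1}$$

It is *consistent* if it has a feasible point. Give $\mathbf R^I$ the product topology, and let

$$\Pi:=\{(u,r)\in\mathbf R^I\times\mathbf R:\ \exists x\in C,\ f_0(x)\le r,\ f_i(x)\le u_i,\ i\in I\}.$$

Program (P) is *regular* if $\mu$ is finite and the set

$$\Omega:=\Pi\cap\big(\bar U\times(-\infty,\gamma]\big)$$

is closed for some neighborhood $U$ of $0$ in $\mathbf R^I$ and some $\gamma>\mu$.

For a finite set $J$, we use the Euclidean norm and inner product on $\mathbf R^J$. Inequalities between vectors, and the positive part $a^+:=\max\{a,0\}$, are understood componentwise. Note that

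$$a\le b\ \Longrightarrow\ \|a^+\|\le\|b\|. \tag{2}$$

**Theorem 2.1** (Ref. 1). If (P) is convex-like and regular, then $\nu=\mu$.

**Proof.** Fix a real number $\alpha<\mu$. It suffices to show that $\nu\ge\alpha$. Put $g_0:=f_0-\alpha$ and $g_i:=f_i$, $i\in I$. These functions also satisfy (1).

*Step 1: Finitely many violations stay away from zero.* Since $\alpha<\mu$, the point $(0,\alpha)$ is not in $\Pi$. As $\Omega$ is closed, $(U\times(-\infty,\gamma))\setminus\Omega$ is a neighborhood of $(0,\alpha)$ that misses $\Pi$. By the definition of the product topology, there are $\delta>0$ and a finite set $J\subset\tilde I$, containing $0$, such that no $(u,r)\in\Pi$ satisfies

$$|r-\alpha|<\delta\quad\text{and}\quad |u_i|<\delta,\quad i\in J\setminus\{0\}.$$

For every $x\in C$, the point $\big((g_i(x)^+)_{i\in I},\ \alpha+g_0(x)^+\big)$ belongs to $\Pi$. Hence, with $g:=(g_i)_{i\in J}$,

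$$d:=\inf_{x\in C}\|g(x)^+\|>0. \tag{3}$$

*Step 2: Minimize the violations.* Take a minimizing sequence $(x_n)$ for (3). The vectors $g(x_n)^+$ are bounded in $\mathbf R^J$, so after passing to a subsequence,

$$g(x_n)^+\to p,\qquad p\ge0,\qquad \|p\|=d.$$

Fix $x\in C$ and $t=2^{-k}$, where $k$ is a positive integer. Start at $x$ and apply (1) $k$ times, each time to the current point and $x_n$. Each application halves the weight of $x$, so we reach a point $w\in C$ with

$$g(w)\le(1-t)\,g(x_n)+t\,g(x)\le(1-t)\,g(x_n)^++t\,g(x).$$

By (2) and (3), the vector on the right has norm at least $d$. Letting $n\to\infty$ gives

$$\|p\|^2\le\|p+t(g(x)-p)\|^2=\|p\|^2+2t\langle p,g(x)-p\rangle+t^2\|g(x)-p\|^2.$$

Cancel $\|p\|^2$, divide by $2t$, and let $k\to\infty$ to obtain

$$\langle p,g(x)\rangle\ge\|p\|^2>0,\qquad x\in C. \tag{4}$$

*Step 3: Divide by $p_0$.* A feasible point $\bar x$ exists, because $\mu$ is finite. If $p_0$ were zero, then $\langle p,g(\bar x)\rangle\le0$, contrary to (4). So $p_0>0$, and we may define $\lambda\in\Lambda$ by

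$$\lambda_i:=p_i/p_0,\quad i\in J\setminus\{0\},\qquad \lambda_i:=0,\quad i\in I\setminus J. \tag{5}$$

Dividing (4) by $p_0$ gives $L(x,\lambda)>\alpha$ for all $x\in C$. Thus $\nu\ge\phi(\lambda)\ge\alpha$. $\square$

**Remark 2.1.** The proof in Ref. 1 passes through four facts that are not needed above:

- (i) $\Pi$ is midpoint convex, and the closure of a midpoint convex set is convex (Proposition 2.1 and Lemma 2.1 there).
- (ii) In a locally convex space, a point outside a closed convex set can be strongly separated from it.
- (iii) Continuous linear functionals on $\mathbf R^I$ have finite support.
- (iv) The separating functional is nonnegative, which takes two further limiting arguments.

The biconjugate route also needs (i) in the convex-like case. It contains (ii) inside the biconjugation theorem, and it uses (iii) and a sign argument to identify the biconjugate with $\nu$. Projecting $\Pi$ onto finitely many coordinates before separating would remove (iii), but would leave (i), (iv), and the finite-dimensional case of (ii).

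Step 2 does the work of these three remaining items in one computation. The weights $2^{-k}$ suffice for a first-order inequality, so convexity never has to be established. The vector $p$ is a limit of positive parts, so it is nonnegative from the start. The proof is simpler in this sense: it has fewer intermediate results, and it relies on no theorem of convex or functional analysis.

## 3. Multipliers and the Dual Value

Steps 2 and 3 use only the convex-like property, consistency, and inequality (3). We record two consequences. The first is that the least-squares problem determines the value of the dual functional at the multipliers it produces.

**Proposition 3.1.** Let (P) be convex-like and consistent. Suppose that (3) holds for some $\alpha\in\mathbf R$ and some finite $J\subset\tilde I$ containing $0$. Then, with $p$ as in Step 2 and $\lambda$ as in (5),

$$\phi(\lambda)=\alpha+d^2/p_0.$$

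**Proof.** Since $p\ge0$, we have $\langle p,g(x_n)\rangle\le\langle p,g(x_n)^+\rangle\to d^2$. Together with (4), this shows that $\inf_{x\in C}\langle p,g(x)\rangle=d^2$. Now use $\langle p,g(x)\rangle=p_0(L(x,\lambda)-\alpha)$. $\square$

**Example 3.1.** Take $C=\mathbf R$, $f_0(x)=-x$, and the single constraint $f_1(x)=x^2$. Ref. 1 uses this program to show that a zero gap need not come with dual attainment. For $s>0$, let $\alpha=-s-2s^3<0=\mu$. The convex function

$$\|g(x)^+\|^2=\big((s+2s^3-x)^+\big)^2+x^4$$

has zero derivative at $x=s$. Hence $p=(2s^3,s^2)$, $\lambda_1=1/(2s)$, and $\phi(\lambda)=-s/2$. As $s\downarrow0$, the multipliers diverge and their dual values tend to $\mu$.

The second consequence is a formula for $\nu$ that needs no regularity. For convex programs, it appears in Proposition 2.1 of Ref. 3. Hayashi and Komiya (Ref. 13) give a related limiting result for convex-like programs. For finite $H\subset I$ and $\epsilon>0$, let

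$$\mu(H,\epsilon):=\inf\{f_0(x):x\in C,\ f_i(x)\le\epsilon,\ i\in H\}.$$

**Corollary 3.1.** If (P) is convex-like and consistent, then

$$\nu=\sup\{\mu(H,\epsilon): H\subset I\text{ finite},\ \epsilon>0\}.$$

**Proof.** Denote the supremum by $\bar\mu$. If $\lambda\in\Lambda$ has support $H$, then

$$\mu(H,\epsilon)\ge\phi(\lambda)-\epsilon\sum_{i\in H}\lambda_i.$$

Letting $\epsilon\downarrow0$ and taking the supremum over $\lambda$ gives $\bar\mu\ge\nu$.

Conversely, let $\alpha<\bar\mu$ be real, and choose $H$ and $\epsilon$ with $\mu(H,\epsilon)>\alpha$. Decreasing $\epsilon$ cannot decrease $\mu(H,\epsilon)$, so we may assume that $\mu(H,\epsilon)>\alpha+\epsilon$. Put $J:=H\cup\{0\}$. For each $x\in C$, some component of $g(x)$ then exceeds $\epsilon$, so (3) holds. Steps 2 and 3 give $\nu\ge\alpha$. $\square$

## 4. Conclusions

The zero duality gap theorem for regular convex-like programs follows from one least-squares problem with finitely many residuals. Regularity makes its infimum positive, the midpoint condition turns its limiting residual into a linear inequality, and a feasible point permits the normalization. The theorem itself is that of Ref. 1. The present proof makes it elementary and gives the multipliers as ratios of limiting violations.
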